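\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\VL}{V_{\mathrm{LUE}}}
\DeclareMathOperator{\Var}{Var}
\let\epsilon\varepsilon

\begin{document}
\title{An elementary proof of variance convergence for the LUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear spectral statistics of the Laguerre Unitary Ensemble (LUE) built from
an $m\times n$ complex Gaussian matrix, with $m-n\ge 0$ fixed. Hu proved that the
variance converges for every bounded test function whose limiting variance integral,
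continued slightly past the soft edge, is finite. We give a short proof of this theorem
under the same hypotheses, using no asymptotic formula for the Laguerre polynomials.
The three-term recurrence identifies the limit, and an energy estimate for the Laguerre
differential equation bounds the kernel uniformly through both edges. The central limit
theorem (CLT) for the same test functions then follows from the known CLT for polynomials.
\end{abstract}

\maketitle

\section{Introduction and main results}

Fix an integer $\alpha\ge0$, put $m=n+\alpha$, and let $X$ be an $m\times n$ matrix of
independent standard complex Gaussians. The matrices $\frac1nX^*X$ form the Laguerre
Unitary Ensemble (LUE). Their eigenvalues $\lambda_1,\dots,\lambda_n$ fill out $[0,4]$
as $n\to\infty$, with a hard edge at $0$ and a soft edge at $4$. A test function
$f:[0,\infty)\to\RR$ gives a linear spectral statistic (LSS) and its centred version,
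\[
 \cN_n[f]:=\sum_{j=1}^n f(\lambda_j),\qquad \cN_n^\circ[f]:=\cN_n[f]-\EE\,\cN_n[f].
\]
For smooth, compactly supported $f$, the variable $\cN_n^\circ[f]$ is asymptotically
Gaussian (see \cite{PS}) with variance
\begin{equation}\label{eq:V}
 \VL[f]:=\int_0^4\!\int_0^4F(x,y)\,\Xi(x,y)\,dx\,dy,
\end{equation}
where
\[
 F(x,y):=\Big(\frac{f(x)-f(y)}{x-y}\Big)^2,\qquad
 \Xi(x,y):=\frac{4-(x-2)(y-2)}{4\pi^2\sqrt{x(4-x)}\sqrt{y(4-y)}}.
\]

How rough may $f$ be? In his work on invariant ensembles, Johansson \cite{Joh}
conjectured that a finite limiting variance is enough for the CLT. Diaconis and Evans
\cite{DE} proved such a statement for Haar unitary matrices, and Kopel \cite{Kop}
studied the question for the Gaussian Unitary Ensemble (GUE). For test functions
supported in the bulk, regularity $H^{1/2+\epsilon}$ suffices for smooth Wigner
matrices, by Landon and Sosoe \cite{LS}, and for Gaussian $\beta$-ensembles with
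$0<\beta\le2$, by Zhang \cite{Zha}. For the LUE, Hu \cite{Hu} reached the critical
regularity with both edges included. His condition involves the weight
\begin{equation}\label{eq:Xitilde}
 \tilde\Xi(x,y):=\frac1{8\pi^2}\bigg(\sqrt{\frac{|4-x|\,y}{|4-y|\,x}}
 +\sqrt{\frac{|4-y|\,x}{|4-x|\,y}}\bigg),
\end{equation}
which equals $\Xi$ on $(0,4)^2$ and is integrable on bounded subsets of $(0,\infty)^2$.
The purpose of this paper is to give a short and elementary proof of his theorem.

\begin{theorem}[{\cite[Theorem 1.1]{Hu}}]\label{thm:main}
Let the integer $\alpha=m-n\ge0$ be fixed. Let $f\in L^\infty([0,\infty))$ satisfy, for
some $\epsilon>0$,
\begin{equation}\label{eq:hyp}
 \int_0^{4+\epsilon}\!\int_0^{4+\epsilon}F(x,y)\,\tilde\Xi(x,y)\,dx\,dy<\infty.
\end{equation}
Then $\Var(\cN_n^\circ[f])\to\VL[f]$ as $n\to\infty$.
\end{theorem}

As in \cite{Hu}, the CLT follows by polynomial approximation. The next lemma is
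classical and is used only for this purpose.

\begin{lemma}\label{lem:cheb}
For $f\in L^\infty([0,4])$ put
$\hat f_k:=\frac1\pi\int_0^\pi f(2-2\cos\theta)\cos k\theta\,d\theta$. Then
$\VL[f]=\sum_{k\ge1}k\hat f_k^2$. If this sum is finite, there are polynomials $P_N$
with $\VL[f-P_N]\to0$ and $\VL[P_N]\to\VL[f]$.
\end{lemma}

\begin{corollary}[{\cite[Corollary 1.3]{Hu}}]\label{cor:clt}
Under the hypotheses of Theorem \ref{thm:main}, $\cN_n^\circ[f]$ converges in
distribution to a centred Gaussian of variance $\VL[f]$.
\end{corollary}

\begin{proof}
We use the following result of Breuer and Duits \cite[Corollary 2.2]{BD}. Suppose the
recurrence matrices of a sequence of orthogonal polynomial ensembles satisfy
$J^{(n)}_{n+i,n+j}\to s_{i-j}$ for all fixed integers $i,j$. Then the centred statistic
of a real polynomial $P$ converges in distribution to a centred Gaussian of variance
$\sum_{k\ge1}kc_kc_{-k}$, where $c_k$ are the Fourier coefficients of
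$P(\sum_l s_le^{il\theta})$. For the LUE, \eqref{eq:rec} below gives
$\sum_l s_le^{il\theta}=2-2\cos\theta$, so this variance is $\VL[P]$ by
Lemma \ref{lem:cheb}.

We may assume $\epsilon\le1$. Then Theorem \ref{thm:main} applies to
$f-P\mathbf 1_{[0,5]}$, while $\EE|\cN_n^\circ[P\mathbf 1_{(5,\infty)}]|\to0$ by
Lemma \ref{lem:tail} below. Hence, for real $t$,
\[
 \limsup_{n\to\infty}\big|\EE e^{it\cN_n^\circ[f]}-e^{-t^2\VL[P]/2}\big|
 \le|t|\limsup_{n\to\infty}\EE\big|\cN_n^\circ[f-P]\big|\le|t|\,\VL[f-P]^{1/2}.
\]
Take $P=P_N$ and let $N\to\infty$.
\end{proof}

\subsection{Methodology}
The variance equals $\iint F\,\Xi_n$ for an explicit kernel $\Xi_n\ge0$. We deduce
Theorem \ref{thm:main} from three facts, none of which involves $f$.
\begin{enumerate}
\item The measures $\Xi_n\,dx\,dy$ converge weakly to $\Xi\,dx\,dy$
(Lemma \ref{lem:weak}).
\item The expected number of eigenvalues beyond $4+\epsilon$ tends to zero
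(Lemma \ref{lem:tail}).
\item $\Xi_n\le C\tilde\Xi$ on $(0,5]^2$ for all large $n$ (Proposition \ref{prop:dom}).
\end{enumerate}
By (2) we can restrict to a bounded square. By (3) we can replace $F$ there by a
continuous function, to which (1) applies.

The idea of dominating the kernel by $\tilde\Xi$ is Hu's. His proof obtains the
domination by comparing uniform Airy and Bessel expansions of Laguerre polynomials of
consecutive degrees. It finds the limit from the Plancherel--Rotach formula, treating
square and cross terms separately, and it returns to the Airy expansion for the region
outside the spectrum. Here all three expansions are dispensed with. Facts (1) and (2)
are read off from the three-term recurrence, and (3) comes from Gr\"onwall's inequality
for a single Laguerre function. The only special-function input is the set of exact
identities in Section \ref{sec:background}.

The ingredients have precedents. Fact (1) is a case of a theorem of Hardy
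\cite[Theorem 4.3]{Har}, proved earlier for the GUE in \cite{HT}; we include the short
argument, which rests on the recurrence as Hardy's does. Bounds of the kind in
Lemma \ref{lem:envelope} are classical consequences of uniform asymptotics
\cite{AW,Muc}. Our direct proof combines a monotone energy in the style of Sonin (see
\cite[Chapter VII]{Sze}, and \cite{Kra} for explicit Laguerre inequalities) with the
adiabatic invariant that underlies the Liouville--Green approximation
\cite[Chapter 6]{Olv}.

\subsection{On notation and convention}
The letter $C$ denotes positive constants depending only on $\alpha$, and $a\asymp b$
means $a/C\le b\le Ca$. We take $n$ large in terms of $\alpha$ throughout, and usually
suppress the dependence of functions on $n$. We set $\Xi=0$ outside $(0,4)^2$, and
$\tilde\Xi=+\infty$ when $x=4$ or $y=4$. Thus $0\le\Xi\le\tilde\Xi$.

\section{Convergence of variance (proof of Theorem \ref{thm:main})}

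\subsection{Relevant identities and background}\label{sec:background}
The rescaled Laguerre functions
\begin{equation}\label{eq:phi}
 \varphi_k(x):=\Big(\frac{n\,k!}{(k+\alpha)!}\Big)^{1/2}(nx)^{\alpha/2}e^{-nx/2}
 L_k^{(\alpha)}(nx),\qquad
 L_k^{(\alpha)}(t)=\sum_{j=0}^k\binom{k+\alpha}{j+\alpha}\frac{(-t)^j}{j!},
\end{equation}
are orthonormal on $(0,\infty)$. The LUE eigenvalues form a determinantal process with
the projection kernel $K_n(x,y):=\sum_{k<n}\varphi_k(x)\varphi_k(y)$; see \cite{PS}.
Their intensity is therefore $K_n(x,x)=\int_0^\infty K_n(x,y)^2dy$, and for bounded $f$,
\begin{equation}\label{eq:var}
 \Var(\cN_n^\circ[f])=\int_0^\infty\!\int_0^\infty F\,\Xi_n\,dx\,dy,\qquad
 \Xi_n(x,y):=\tfrac12(x-y)^2K_n(x,y)^2.
\end{equation}
Put $a_k:=\sqrt{k(k+\alpha)}/n$, $b_k:=(2k+\alpha+1)/n$, and
\[
 D:=\frac{2x}{n}\frac{d}{dx},\qquad \nu:=4+\frac{2\alpha+2}{n},\qquad
 R(x):=x(\nu-x)-\frac{\alpha^2}{n^2}.
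\]
In this notation the recurrence, the Christoffel--Darboux formula, the derivative
formula and the differential equation of the Laguerre polynomials
\cite[Section 5.1]{Sze} read
\begin{align}
 x\varphi_k&=-a_{k+1}\varphi_{k+1}+b_k\varphi_k-a_k\varphi_{k-1},\label{eq:rec}\\
 (x-y)K_n(x,y)&=a_n\big(\varphi_{n-1}(x)\varphi_n(y)-\varphi_n(x)\varphi_{n-1}(y)\big),
 \label{eq:CD}\\
 D\varphi_n&=(2+\alpha/n-x)\varphi_n-2a_n\varphi_{n-1},\label{eq:der}\\
 D^2\varphi_n&=-R\varphi_n.\label{eq:ode}
\end{align}

\subsection{Weak convergence and the tail}
Let $J$ be the symmetric tridiagonal matrix with $J_{kk}=b_k$ and $J_{k-1,k}=-a_k$.
By \eqref{eq:rec}, $\int_0^\infty x^j\varphi_k\varphi_l\,dx=(J^j)_{kl}$.

\begin{lemma}\label{lem:weak}
The measures $\Xi_n\,dx\,dy$ converge weakly to $\Xi\,dx\,dy$.
\end{lemma}

\begin{proof}
Fix $j$ and let $k,l\in\{n-1,n\}$. Then $(J^j)_{kl}$ is a fixed polynomial in the
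entries of $J$ at bounded distance from position $(n,n)$. These entries tend to $2$ on
the diagonal and to $-1$ next to it. The doubly infinite matrix with these limiting
entries is multiplication by $2-2\cos\theta$ in the Fourier basis, so
\[
 \int_0^\infty x^j\varphi_k\varphi_l\,dx\longrightarrow
 \frac1\pi\int_0^\pi(2-2\cos\theta)^j\cos((k-l)\theta)\,d\theta.
\]
Under the substitution $x=2-2\cos\theta$, $y=2-2\cos\omega$, with
$\theta,\omega\in(0,\pi)$, we have
\begin{equation}\label{eq:angles}
 \Xi(x,y)\,dx\,dy=\pi^{-2}(1-\cos\theta\cos\omega)\,d\theta\,d\omega.
\end{equation}
Squaring \eqref{eq:CD} and using $a_n\to1$ therefore gives
$\iint x^iy^j\,\Xi_n\to\iint x^iy^j\,\Xi$ for all integers $i,j\ge0$. The measures are
positive and the limit has compact support, so convergence of moments implies weak
convergence.
\end{proof}

\begin{lemma}\label{lem:tail}
For fixed $\ell>4$ and $p\ge0$, we have $\int_\ell^\infty x^pK_n(x,x)\,dx\to0$.
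\end{lemma}

\begin{proof}
The absolute values of the entries in row $k$ of $J$ sum to at most
$(4k+2\alpha+2)/n$. For $k<n$, only rows of index less than $n+j$ enter $(J^j)_{kk}$.
Thus, for integers $j\ge p$,
\[
 \int_\ell^\infty x^pK_n(x,x)\,dx\le\ell^{p-j}\sum_{k<n}(J^j)_{kk}
 \le n\ell^p\Big(\frac{4+(4j+2\alpha)/n}{\ell}\Big)^j.
\]
Take $j=\lfloor\sqrt n\rfloor$.
\end{proof}

\subsection{A uniform bound on the kernel}
Write $u:=\varphi_n$ and $v:=Du$, so that $Dv=-Ru$ by \eqref{eq:ode}. This is an
oscillator with frequency $\sqrt R$. Away from the edges the frequency varies slowly,
and we will see that the energy divided by the frequency is constant up to a bounded
factor. Define
\[
 r(x):=\sqrt{x\,|4-x|},\qquad \rho(x):=\sqrt{(x+n^{-2})(|4-x|+n^{-2/3})}.
\]

\begin{lemma}\label{lem:envelope}
On $(0,5]$ we have $v^2+\rho^2u^2\le C\rho$.
\end{lemma}

\begin{proof}
The energy $S:=v^2+Ru^2$ satisfies
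\begin{equation}\label{eq:S}
 S'=R'u^2=(\nu-2x)u^2.
\end{equation}
By \eqref{eq:phi}, both $v$ and $S$ tend to zero at $0$ and at $\infty$ (if $\alpha=0$,
use $R(0)=0$). Hence $S$ increases up to $\nu/2$, decreases afterwards, and is
nonnegative. Set
\[
 A:=200(\alpha+1)^2,\qquad x_-:=An^{-2},\qquad x_+:=4-An^{-2/3},
\]
and let $n$ be so large that $x_-\le1$, $x_+\ge3$ and $\nu\le5$.

\smallskip
\emph{Step 1: the interval $I=[x_-,x_+]$.}
On $I$, each of $n(4-x)$, $n^2x(4-x)$ and $n^2x(4-x)^3$ is at least $A$. Therefore
\[
 \Big|\frac R{r^2}-1\Big|
 =\Big|\frac{2\alpha+2}{n(4-x)}-\frac{\alpha^2}{n^2x(4-x)}\Big|\le\frac12,
\]
so that $R\asymp r^2\asymp\rho^2$ on $I$, and the function
\[
 g:=D(R^{-1/2})=\frac{x(2x-\nu)}{nR^{3/2}}\qquad\text{satisfies}\qquad
 g^2\le\frac{200}{n^2x(4-x)^3}\le1.
\]
Since $R^{5/2}g'$ is a cubic polynomial, $g$ has at most four monotone pieces on $I$.
It follows that $\int_I|g'|\le8$.

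Let $H:=S/\sqrt R$, and note that $|uv|\le H/2$. From \eqref{eq:S} and
$DR=-2gR^{3/2}$ we get
\[
 DH=gS-2gRu^2=g(v^2-Ru^2)=g\,D(uv).
\]
Consequently $G:=H-guv$ satisfies
\[
 \tfrac12H\le G\le\tfrac32H,\qquad |G'|=|g'uv|\le|g'|\,G.
\]
Gr\"onwall's inequality gives $G(x)\le e^8G(y)$ for all $x,y\in I$. On $[1,3]$ we have
$G\le C(u^2+v^2)\le C(\varphi_n^2+\varphi_{n-1}^2)$ by \eqref{eq:der}, so
$\int_1^3G\le C$. Averaging over $y\in[1,3]$ shows that $G\le C$, and hence
$S\le C\sqrt R$, on all of $I$. This proves the lemma on $I$, and also gives
\begin{equation}\label{eq:ends}
 S(x_-)\le Cn^{-1},\qquad S(x_+)\le Cn^{-1/3}.
\end{equation}

\smallskip
\emph{Step 2: the edges.}
Let $I_-:=(0,x_-]$ and $I_+:=[x_+,\infty)$, so that $0\le S\le S(x_\pm)$ on $I_\pm$.
As $v$ vanishes at $0$ and $\infty$, the maximum of $v^2$ on $I_\pm$ is attained either
at $x_\pm$, where $R>0$, or at a zero of $Dv=-Ru$. In both cases $v^2\le S$ at that
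point. Hence
\begin{equation}\label{eq:outer}
 v^2\le S(x_\pm)\quad\text{and}\quad|R|u^2=|S-v^2|\le S(x_\pm)\qquad\text{on }I_\pm.
\end{equation}

The sum in \eqref{eq:phi} gives $|L_n^{(\alpha)}(t)|\le m^\alpha e^{mt}$ for $t\ge0$.
So on $I_-$ we have $u^2\le n(m^2x)^\alpha e^{2mnx}\le Cn$ and $\rho\asymp n^{-1}$.
Together with \eqref{eq:ends} and \eqref{eq:outer}, this proves the lemma on $I_-$.

On $I_+$ we have $u^2\le-S'$ by \eqref{eq:S}, and $|u'|\le nS(x_+)^{1/2}$ by
\eqref{eq:outer}. Thus, for $x\in I_+$,
\[
 |u(x)|^3\le3\int_{x_+}^\infty u^2|u'|\le3nS(x_+)^{3/2}\le Cn^{1/2},
\]
that is, $u^2\le Cn^{1/3}$. On $[x_+,5]$ we also have $|R-x(4-x)|\le C/n$, so
$n^{-2/3}\le\rho^2\le C(|R|+n^{-2/3})$. Now \eqref{eq:ends} and \eqref{eq:outer} give
$v^2+\rho^2u^2\le Cn^{-1/3}\le C\rho$ there.
\end{proof}

\begin{prop}\label{prop:dom}
On $(0,5]^2$ we have $\Xi_n\le C\tilde\Xi$.
\end{prop}

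\begin{proof}
We may assume $x,y\ne4$. Using \eqref{eq:der} to eliminate $\varphi_{n-1}$ from
\eqref{eq:CD}, we find
\[
 2(x-y)K_n(x,y)=u(x)v(y)-v(x)u(y)-(x-y)u(x)u(y).
\]
Lemma \ref{lem:envelope} gives $u^2\le C/\rho\le C/r$ and $v^2\le C\rho$, so
\begin{equation}\label{eq:three}
 \Xi_n(x,y)\le C\Big(\frac{\rho(x)}{\rho(y)}+\frac{\rho(y)}{\rho(x)}
 +\frac{(x-y)^2}{r(x)r(y)}\Big).
\end{equation}
Put $s:=\sqrt{x/y}$ and $t:=\sqrt{|4-x|/|4-y|}$, so that
$W:=8\pi^2\tilde\Xi(x,y)=s/t+t/s\ge2$. We have $s\le2$ if $y\ge2$, and $t\le2$
otherwise. Thus $\min(s,t)\le2$, whence $\max(s,t)\le2W$ and
\[
 \frac{\rho(x)}{\rho(y)}\le\max(1,s)\max(1,t)\le4W.
\]
By symmetry the second term in \eqref{eq:three} is also at most $4W$. The third is at
most $\frac54W$, because $|x-y|\le5$ and
\[
 4|x-y|=|x(4-y)-y(4-x)|\le x|4-y|+y|4-x|=W\,r(x)r(y).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
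\begin{proof}
Decreasing $\epsilon$ preserves \eqref{eq:hyp}, so assume $\epsilon\le1$ and let
$Q:=(0,4+\epsilon)^2$. Outside $Q$, one of the variables is at least $4+\epsilon$.
By symmetry and Lemma \ref{lem:tail}, this region contributes to \eqref{eq:var} at most
\[
 4\|f\|_\infty^2\int_{4+\epsilon}^\infty\int_0^\infty K_n(x,y)^2\,dy\,dx
 =4\|f\|_\infty^2\int_{4+\epsilon}^\infty K_n(x,x)\,dx\longrightarrow0.
\]
The measure $\tilde\Xi\,dx\,dy$ is finite on $Q$, and \eqref{eq:hyp} says that $F$ is
integrable with respect to it. Given $\eta>0$, we can therefore choose a continuous
$F_0$, compactly supported in $Q$, with $\iint_Q|F-F_0|\,\tilde\Xi<\eta$.
Proposition \ref{prop:dom} and the bound $\Xi\le\tilde\Xi$ give
\[
 \Big|\iint_QF\,\Xi_n-\VL[f]\Big|\le(C+1)\eta+\Big|\iint_QF_0\,(\Xi_n-\Xi)\Big|.
\]
The last term tends to zero by Lemma \ref{lem:weak}, and $\eta$ is arbitrary.
\end{proof}

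\section{Approximation by polynomials (proof of Lemma \ref{lem:cheb})}

In the angle variables of \eqref{eq:angles}, $\VL$ becomes the classical Douglas
integral on the circle, which Parseval's identity evaluates.

\begin{proof}
Let $h(\theta):=f(2-2\cos\theta)$. This is an even function whose $k$th Fourier
coefficient is $\hat f_{|k|}$. With $s_\pm:=\sin\frac{\theta\pm\omega}2$ we have
$1-\cos\theta\cos\omega=s_+^2+s_-^2$ and $(x-y)^2=16s_+^2s_-^2$. By \eqref{eq:angles}
and the evenness of $h$,
\begin{align*}
 \VL[f]&=\frac1{16\pi^2}\int_0^\pi\!\int_0^\pi(h(\theta)-h(\omega))^2
 \big(s_+^{-2}+s_-^{-2}\big)\,d\theta\,d\omega\\
 &=\frac1{32\pi^2}\int_{-\pi}^\pi\int_{-\pi}^\pi
 \frac{(h(\omega+t)-h(\omega))^2}{\sin^2(t/2)}\,d\omega\,dt.
\end{align*}
By Parseval's identity, the integral of the numerator over $\omega$ is
$16\pi\sum_{k\ge1}\hat f_k^2\sin^2(kt/2)$. Since
$\int_{-\pi}^\pi\sin^2(kt/2)/\sin^2(t/2)\,dt=2\pi k$, Tonelli's theorem gives
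$\VL[f]=\sum_{k\ge1}k\hat f_k^2$.

Let $T_k$ be the Chebyshev polynomials, $T_k(\cos\theta)=\cos k\theta$, and put
$P_N(x):=2\sum_{k=1}^N\hat f_kT_k(1-x/2)$. The formula just proved gives
$\VL[P_N]=\sum_{k=1}^Nk\hat f_k^2$ and $\VL[f-P_N]=\sum_{k>N}k\hat f_k^2$, and both
limits follow.
\end{proof}

\end{document}
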